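# DYNAMIC IDENTIFICATION BY ENUMERATION WITH FEW NON-TOTAL HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic identification by enumeration searches spaces of hypotheses that are generated in response to observations. If every listed program must be total, the method is known to learn exactly the classes in TOTAL. This paper lets the spaces preceding the final one contain a few non-total programs, called faults. The number of distinct faults is bounded by a nondecreasing function of the target's least program, up to recursive rescaling. With a clocked search, the method reaches all of EX if and only if this bound lies above an unbounded, nondecreasing, limit-recursive function. The same condition is necessary and sufficient for Gold's unmodified search to reach all classes consistently learnable in arbitrary order. No constant bound suffices. All inclusions between the resulting oracle-free learning types are determined, and the known theorem is the case of bound zero. The paper also determines exactly when the oracle of fault-free generators can be replaced by another oracle and a given allowance of faults. In particular, fault-free generators with an oracle learn exactly TOTAL if and only if that oracle is recursive in the halting problem.

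## KEYWORDS

Inductive inference, identification by enumeration, total hypotheses, consistency, degrees of inferability.

## 1. MOTIVATION

An assistant system can hardly know in advance which hypotheses it will need to describe its user. Arnold et al. (2017) therefore let it generate spaces of hypotheses while the interaction goes on. Their main theorem, NUM\* = TOTAL, shows that this is more powerful than searching one fixed enumeration.

The theorem also sets a limit, because TOTAL is a proper part of EX, the family of all classes learnable in the limit. The limit comes from demanding that every program in every generated space halts on every input. This is a severe demand on spaces that will be discarded later.

The present paper measures how far the demand must be relaxed to obtain all of EX. The number of exceptions must be unbounded, but it may grow more slowly than every unbounded nondecreasing recursive function.

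## 2. ASPECTS OF EARLIER WORK

Identification by enumeration is due to Gold (1967). For TOTAL and consistent learning, see Jantke and Beick (1981) and Zeugmann and Zilles (2008). Wiehagen (1991) and Kötzing (2014) study whether enumerative strategies can do all learning in the limit. They use a fixed numbering and do not count the non-total programs involved.

The closest qualitative predecessor is Freivalds, Kinber and Wiehagen (1995). They distinguish hypotheses whose errors can be demonstrated from hypotheses whose errors cannot, and they show that full learning power needs unboundedly many alternations between the two kinds. We know of no earlier determination of the number of non-total hypotheses needed in terms of the target's size.

Learning with oracles was developed by Adleman and Blum (1991), Fortnow et al. (1994) and Kummer and Stephan (1996). The degree conditions in Section 5 are familiar from that work on EX, as is the uselessness of the halting problem for Popperian learners. Propositions 3, 5 and 7 adapt techniques from that literature.

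Several other tools are borrowed:

- Amalgamating all programs below a bound goes back to Freivalds and Wiehagen (1979); see also Case and Smith (1983).
- Spoiling a hypothesis once an assumption fails is known as poisoning (Baliga et al., 2008).
- Self-describing functions and functions that display running times appear in Blum and Blum (1975).
- Computing a set from an enumerable tree of small width goes back to Trakhtenbrot (1963).

## 3. UNIQUE SELLING PROPOSITION

*Question 1, on reach:* How many non-total programs must generated spaces contain to support all learning in the limit? Theorem 1 gives the exact threshold.

*Question 2, on fine structure:* When is one allowance of such programs as strong as another? Theorem 2 gives a necessary and sufficient condition.

*Question 3, on outside knowledge:* Suppose a generator that lists only total programs consults a source that is not computable. When can another source, together with an allowance of non-total programs, take its place? Theorem 3 answers this for all oracles and all nondecreasing allowances.

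Proposition 1 strengthens the inclusion TOTAL ⊆ NUM\* to a transformation of arbitrary learners. Theorem 3 extends the inclusion NUM\* ⊆ TOTAL to the largest possible collection of oracles.

## 4. THE POWER OF DYNAMIC IDENTIFICATION BY ENUMERATION WITH FAULTS

### 4.1 Notions and Notations

We follow Rogers (1967). Let φ be an acceptable numbering with step counts Φ, where Φ_i(x) = ∞ if φ_i(x) is undefined. ℝ¹ is the set of total recursive functions. For f ∈ ℝ¹, let ‖f‖ be the least program for f. The empty string is λ, and len(σ) is the length of σ. FS is the class of functions σ0^∞ of finite support.

K is the halting problem, and K_t is its finite part enumerated within t steps. A′ is the jump of A, and ≤_T is Turing reducibility. The set TOT of total programs is Π₂ and Turing equivalent to K′. A function is limit-recursive exactly if it is K-recursive.

An *ordering* χ = x₀, x₁, … contains every natural number. The data f_χ[n] are the pairs (x_i, f(x_i)) for i ≤ n. In the standard ordering we write f[n] and regard the data as a string.

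A program *agrees* with the data if it is defined and correct on all observed arguments. It is *refuted at time n* if it returns a wrong value within n steps on an argument observed in f_χ[n].

For data τ, let z(τ) be a program for the function that takes the observed values and is zero elsewhere. We choose z(τ) effectively and so that it depends only on this function. Let z₀, z₁, … be a recursive list of all these programs.

A *learner* L is a partial recursive map from data to programs. It *identifies* f on χ if all conjectures L(f_χ[n]) are defined and converge to a program for f. Its *faults* on f and χ are the distinct non-total programs among these conjectures.

EX consists of the classes that some learner identifies in the standard ordering. TOTAL requires in addition that there are no faults on the class. CONS requires instead that every conjecture agrees with its data, and CONS^arb requires such consistent identification on all orderings. NUM consists of the subclasses of effectively enumerable classes of total functions.

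The suffix [B] means that the learner, or later the generator, may use the oracle B. Targets are always recursive, and conjectured or listed programs never use an oracle.

### 4.2 Basic Results

It is known that NUM ⊂ TOTAL ⊂ CONS^arb ⊂ CONS ⊂ EX (see Zeugmann and Zilles, 2008). We need two elementary tools.

**Lemma 1.** For every B-recursive learner L there is a B-recursive learner that identifies, on every ordering and with no additional faults, each function that L identifies in the standard ordering.

*Proof.* Apply L to the longest initial segment determined by the data. Until f(0) is known, output z₀. □

A *conflict* in a finite set S of programs consists of two members that return different values on the same argument. Conflicts are recursively enumerable (r.e.).

For finite sets S and D, define a program c(S,D), effectively in S and D. On input x it dovetails three searches and obeys the first to succeed:

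1. If some member of S halts on x, return its value.
2. If a conflict in S is found, return 0.
3. If an element of D appears in K, return 0.

The next lemma is immediate from this definition.

**Lemma 2.** The program c(S,D) is defined wherever some member of S is defined. It is total if S has a conflict or D meets K. If S has no conflict, D ∩ K = ∅, and S contains a program for f ∈ ℝ¹, then c(S,D) computes f.

### 4.3 Dynamic Identification by Enumeration with Faults

A *space* is an index i of a total function. It *lists* the programs φ_i(0), φ_i(1), …. A *generator* γ is a partial recursive map on data. It is *appropriate* for f on χ if the following hold.

- **(I)** Every γ(f_χ[n]) is defined and is a space listing a total program that agrees with f_χ[n].
- **(II)** The indices γ(f_χ[n]) converge.
- **(III)** The final space lists only total programs, and one of them computes f.

The *faults* of γ on f and χ are the distinct non-total programs listed in any of these spaces. With no faults, (I)–(III) are precisely the operational, conversational and semantic appropriateness of Arnold et al. (2017).

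There are two ways to search the current space. Gold's *plain search* runs each listed program in turn on the observed arguments and returns the first that agrees with the data. It may hang on a fault. The *clocked search* returns, at time n, the first listed program not refuted at time n.

A *budget* is any nondecreasing function g: ℕ → ℕ, computable or not. A *rescaling* is a strictly increasing recursive function.

**Definition.** A class C ⊆ ℝ¹ belongs to NUM°_g if there are a generator γ and a rescaling r such that, for all f ∈ C and all χ, γ is appropriate for f on χ and has at most g(r(‖f‖)) faults. It belongs to NUM\*_g if γ can be chosen so that, in addition, the plain search terminates on all these data.

The rescaling makes both types independent of the acceptable numbering. Writing constants for constant budgets, we have NUM°_0 = NUM\*_0 = NUM\*.

**Lemma 3.** Suppose γ is appropriate for f on χ. Then the clocked search identifies f on χ with no more faults than γ. If the plain search always terminates, it does the same and is consistent.

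*Proof.* The clocked search terminates by (I). In the final space, only finitely many programs precede the first program for f. Each of them is total and differs from f, so both searches eventually reject it forever. Every conjecture is a listed program, and the plain search returns only programs that agree with the data. □

Hence NUM°_g ⊆ EX and NUM\*_g ⊆ CONS^arb, also relative to any oracle.

A *gauge* is an unbounded nondecreasing function ω: ℕ → ℕ. For an oracle B and budgets g and h, we use two notions.

- h is *B-ample* if h ≥ ω for some (B⊕K)-recursive gauge ω.
- g ≼_B h if there are a (B⊕K)-recursive gauge ω and a rescaling r with min{g(n), ω(n)} ≤ h(r(n)) for all n.

We omit B when it is empty. The following criterion will be useful:

(1) h is B-ample if and only if some total (B⊕K)-recursive q satisfies h(q(k)) ≥ k for all k.

Given ω, let q(k) be the least n with ω(n) ≥ k. Given q, let ω(n) be the largest k ≤ n with q(k) ≤ n, or 0 if there is none.

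### 4.4 Main Result

The first proposition turns any learner into a generator with few faults.

**Proposition 1.** Let L be a B-recursive learner and ω a (B⊕K)-recursive gauge. There is a B-recursive generator γ such that, whenever L identifies f on χ:

- (a) γ is appropriate for f on χ;
- (b) γ has no more faults than L, and it has at most ω(‖f‖) faults;
- (c) the plain search terminates at every time at which L's conjecture agrees with the data.

*Proof. Pools.* For N ≥ 1, put S(N,−1) = {0, …, N−1}. If n steps of a fixed enumeration reveal a conflict in S(N,n−1), obtain S(N,n) by deleting the programs refuted at time n. Otherwise put S(N,n) = S(N,n−1). This set is computable from N and f_χ[n]. For fixed N, three facts hold.

- (P1) The sets decrease, and at most one distinct set among them is free of conflicts. Indeed, such a set is never changed.
- (P2) A program below N that agrees with f_χ[n] belongs to S(N,n).
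- (P3) The limit set has no conflict. Otherwise the conflict would eventually be visible, and one of the two programs would be refuted and deleted.

*Levels.* Fix a machine Γ computing ω from B⊕K. Let N_j be the least N with ω(N) > j. Let D_j be the set of queries to K answered negatively in the computations of ω(0), …, ω(N_j).

Given e and n, search for the least t ≥ n with the following property. With K_t in place of K and at most t steps per computation, Γ returns values on 0, …, N for some N with e < N ≤ t. Here N is the first argument above e whose value exceeds the value at e. Return N and the set D of queries to K_t answered negatively in these computations.

This search is B-recursive. With j = ω(e), it has two properties.

- (L1) It terminates, and for fixed e and all large n it returns (N_j, D_j). Indeed, all large t reproduce the true computations.
- (L2) If D ∩ K = ∅, then (N,D) = (N_j, D_j). Indeed, all oracle answers were then correct.

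*The generator.* At time n, compute e = L(f_χ[n]), then (N,D) from e and n, and then S = S(N,n). If e ∈ S, output a space listing

c(S,D), z₀, z₁, z₂, …,

with an index depending only on S and D. Otherwise output a fixed space listing z₀, z₁, ….

*Proof of (a).* The programs z_i ensure (I). Let e be L's final conjecture and j = ω(e). By (L1), eventually (N,D) = (N_j, D_j), and S is the limit set for N_j. This set contains e by (P2) and has no conflict by (P3). The spaces therefore converge, and c(S,D) computes f by Lemma 2.

*Proof of (b).* Consider a time at which a non-total c(S,D) is listed. Let e be L's conjecture at that time, and let j = ω(e). By Lemma 2, D misses K, S has no conflict, and S contains no total program.

By (L2), we have N = N_j and D = D_j. By (P1), S is the unique conflict-free set among the S(N_j,n). Thus j determines the fault, and it suffices to count the values j that occur.

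Since e ∈ S, the conjecture e is a fault of L. Different values of j come from different e, which gives the first bound.

The program ‖f‖ is total, so it is not in S. By (P2), ‖f‖ ≥ N_j, and hence j < ω(‖f‖). This gives the second bound.

*Proof of (c).* If e agrees with the data, then e ∈ S by (P2). By Lemma 2, c(S,D) halts on all observed arguments. All other listed programs are total, and one of them agrees with the data. □

Lemma 1, Lemma 3 and Proposition 1 give NUM\*[B] = TOTAL[B] for every B. The case B = ∅ is the theorem of Arnold et al. (2017).

The lower bounds use a family of test functions. Identify the odd numbers effectively with pairs [α,e], where α is a binary string and e is a program. Call these numbers *marks*. The component α will matter only in Section 5. For any string σ, put

T(σ,α,e) = σ, [α,e], 2Φ_e(0), 2Φ_e(1), …,

leaving a position undefined if the corresponding computation diverges. This function is total exactly if φ_e is total, and its graph is uniformly decidable.

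Let V consist of FS and all total functions T(σ,α,e). For f ∈ V, let b(f) count the positions at which f carries a mark [α,e] with φ_e non-total.

Define a learner L₀ as follows. On data τ, it looks at the largest observed argument carrying a mark, say [α,e]. Suppose that all smaller arguments have been observed, giving a string σ, and that T(σ,α,e) is defined and correct on all observed arguments. Then L₀ outputs a fixed program for T(σ,α,e). In all other cases it outputs z(τ).

This learner is consistent. On f ∈ V, its candidate T(σ,α,e) eventually becomes the one belonging to the last mark of f, if f has a mark. If the candidate equals f, it is kept forever. Otherwise f ∈ FS, any candidate is eventually rejected forever, and z(τ) converges to a program for f. Each position contributes at most one candidate. Thus **L₀ identifies every f ∈ V consistently, on every ordering, with at most b(f) faults.**

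Now fix a B-recursive learner L. A *state* is a pair (σ,F), where F is a finite set of non-total programs that L outputs on prefixes of σ. An *α-successor* of (σ,F) is a state (σ′, F ∪ {L(σ′)}) such that

- σ′ = σ[α,e]ρ for some e and some string ρ of even numbers, and
- L(σ′) is defined, non-total and not in F.

The successor relation is r.e. in B⊕K.

**Lemma 4.** Assume K′ ≰_T B⊕K. Let (σ,F) be a state. If L identifies T(σ,α,e) for all but finitely many e ∈ TOT, then (σ,F) has an α-successor.

*Proof.* Suppose not. Let W consist of all defined values L(σ[α,e]ρ) outside F, where e is arbitrary and ρ ranges over strings of even numbers. Then W is B-r.e. and contains only total programs. It contains a program for T(σ,α,e) for almost all e ∈ TOT. Hence, for almost all e,

e ∈ TOT ⇔ (∃p ∈ W)(∀x) Φ_e(x) ≤ φ_p(len(σ)+1+x).

For p ∈ W, the universal condition is decidable from K. So TOT is r.e. in B⊕K. Its complement is r.e. in K. Therefore K′ ≤_T B⊕K, a contradiction. □

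**Proposition 2.** If K′ ≰_T B⊕K and NUM\*_g ⊆ NUM°_h[B], then g ≼_B h.

*Proof.* Put U = {f ∈ V : b(f) ≤ g(‖f‖)}. Applying Proposition 1 to L₀ shows U ∈ NUM\*_g. By the assumption and Lemma 3, some B-recursive L identifies each f ∈ U with at most h(r(‖f‖)) faults, for a rescaling r.

Let s ∈ ℕ ∪ {∞} be the supremum of g. For every integer k with 0 ≤ k ≤ s, we construct a state (σ_k, F_k) such that σ_k has k marks and F_k has k elements.

Start with (λ,∅). Suppose k < s and (σ_k, F_k) has been constructed. The functions T(σ_k,λ,e) with e ∈ TOT are pairwise distinct and satisfy b ≤ k. Since g(n) ≥ k for all large n, almost all of them belong to U. By Lemma 4, a λ-successor exists. Let (σ_{k+1}, F_{k+1}) be the first one found. The construction is recursive in B⊕K.

Fix an effective coding of strings. Let ω(n) be the largest k ≤ n such that the code of σ_j is at most n whenever 1 ≤ j ≤ min{k,s}. This is a (B⊕K)-recursive gauge. Choose a rescaling r₁ such that r₁(n) bounds z(σ,2i) whenever both i and the code of σ are at most n. Here (σ,2i) denotes σ extended by the value 2i.

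Fix n and put k = min{g(n), ω(n)}. We show k ≤ h(r(r₁(n))), and we may assume k ≥ 1. Among the n+1 distinct functions (σ_k,2i)0^∞ with i ≤ n, some f has ‖f‖ ≥ n. Then

b(f) ≤ k ≤ g(n) ≤ g(‖f‖),

so f ∈ U. Also ‖f‖ ≤ r₁(n), and L makes all the faults in F_k on f. Hence k ≤ h(r(‖f‖)) ≤ h(r(r₁(n))). □

Two further facts complete the comparison.

**Proposition 3.** TOTAL[B⊕K] = TOTAL[B].

*Proof.* Let L witness C ∈ TOTAL[B⊕K], and let f ∈ C. For each pair (m,t), simulate L on f[m] for t steps with K_t in place of K. If it outputs p, form the candidate c({p},D), where D is the set of queries to K_t answered negatively.

If D meets K, the candidate is total by Lemma 2. Otherwise the simulation was correct, so p is total and the candidate computes φ_p. Thus all candidates are total, and some candidate computes f.

Order the pairs in a fixed sequence of type ℕ. At time n, consider those among the first n pairs that have m ≤ n. Output the first resulting candidate that agrees with f[n], or z(f[n]) if there is none. This B-recursive learner has no faults and converges to the first candidate computing f. The opposite inclusion is trivial. □

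**Proposition 4.** If g is not identically zero, then NUM°_g ⊄ CONS.

*Proof.* We use the classical diagonalization against consistent learners (see Zeugmann and Zilles, 2008). Let C contain

- every total f with φ_{f(0)} = f whose values at positive arguments are all even, and
- every f ∈ FS with an odd value at some positive argument.

A learner conjectures f(0) until such an odd value appears and uses z afterwards. It makes at most one fault. Choose n₀ with g(n₀) ≥ 1. Lemma 1 and Proposition 1 give C ∈ NUM°_g with the rescaling n ↦ n+n₀.

Suppose L identifies C consistently. Every nonempty string extends to a member of C, so L is defined and consistent on all of them. Hence L(σ,0) ≠ L(σ,2), and one of these differs from L(σ). The recursion theorem yields f with φ_{f(0)} = f whose later values are chosen from {0,2} to force a mind change at every step. This f belongs to C and is not identified. □

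These propositions answer the first two questions.

**Theorem 1.** For every budget h, the following are equivalent:

- (a) NUM°_h = EX;
- (b) NUM\*_h = CONS^arb;
- (c) h lies above an unbounded nondecreasing limit-recursive function.

*Proof.* Assume (c). Lemma 1, Lemma 3 and Proposition 1 give (a) and (b), even without rescaling.

Conversely, either (a) or (b) implies NUM\*_id ⊆ NUM°_h, where id(n) = n. By Proposition 2, min{n, ω(n)} ≤ h(r(n)) for a limit-recursive gauge ω and a rescaling r. Let q(k) = r(n) for the least n with min{n, ω(n)} ≥ k. Then (1) yields (c). □

For example, the inverse of the busy beaver function is a sufficient budget.

**Theorem 2.** For all budgets g, h and every oracle B, the following are equivalent:

- (a) NUM\*_g ⊆ NUM\*_h[B];
- (b) NUM°_g ⊆ NUM°_h[B];
- (c) NUM\*_g ⊆ NUM°_h[B];
- (d) g ≼_B h or K′ ≤_T B⊕K.

Moreover, NUM°_g ⊆ NUM\*_h holds if and only if g is identically zero.

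*Proof.* Each of (a) and (b) implies (c), and (c) implies (d) by Proposition 2.

Assume (d). If K′ ≤_T B⊕K, a learner with oracle B⊕K can apply Gold's search to the list of all total programs. Then ℝ¹ ∈ TOTAL[B⊕K] = NUM\*[B] by Proposition 3, and (a) and (b) follow.

Otherwise, let ω and r witness g ≼_B h. Take a class in NUM\*_g or NUM°_g, with rescaling r₀. Lemma 3 gives a learner, consistent in the first case, with at most g(r₀(‖f‖)) faults. Apply Proposition 1 with ω. Since r₀(n) ≥ n, the new generator has at most

min{g(r₀(‖f‖)), ω(r₀(‖f‖))} ≤ h(r(r₀(‖f‖)))

faults. In the first case its plain search terminates. This proves (a) and (b).

The last assertion follows from Proposition 4, since NUM\*_h ⊆ CONS and NUM°_0 = NUM\*_0 ⊆ NUM\*_h. □

Figure 1 displays the constant and the ample budgets. All inclusions shown are proper.

```
clocked search:   NUM°_0  ⊂  NUM°_1  ⊂  NUM°_2  ⊂ … ⊂  NUM°_h = EX
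                    ‖          ∪          ∪              ∪
plain search:     NUM*_0  ⊂  NUM*_1  ⊂  NUM*_2  ⊂ … ⊂  NUM*_h = CONS^arb
                    ‖
          NUM  ⊂  TOTAL
```

*Figure 1. From the known identity to all learning in the limit, for any ample budget h*

The unbounded budgets below the threshold are far from linearly ordered.

**Corollary.** There are budgets g_X, for X ⊆ ℕ, such that NUM\*_{g_X} ⊆ NUM\*_{g_Y} if and only if X ∖ Y is finite.

*Proof.* Let G be nondecreasing and eventually above every total K-recursive function. Put d₀ = 0 and d_{i+1} = d_i + G(d_i) + 1. For k ≥ 1, let the k-th threshold of X be d_{2k} if k ∈ X and d_{2k+1} otherwise. Let g_X(n) count the thresholds that are at most n.

If X ∖ Y is finite, then g_X ≤ g_Y almost everywhere. So g_X ≼ g_Y through a rescaling n ↦ n+n₀.

Otherwise, fix a limit-recursive gauge ω and a rescaling r. For large k ∈ X ∖ Y, put n = d_{2k}. Then g_X(n) = k. Also ω(n) ≥ k, because n > G(k) and G eventually bounds the function k ↦ min{m : ω(m) ≥ k}. But r(n) ≤ G(n) < d_{2k+1}, so g_Y(r(n)) < k. Thus g_X ≼ g_Y fails. Theorem 2 finishes the proof. □

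## 5. TRADING ORACLES FOR FAULTS

Proposition 3 removes the oracle K without introducing faults. An ample budget permits the removal of a whole jump, through the following inclusion.

**Proposition 5.** TOTAL[B′] ⊆ CONS^arb[B].

*Proof.* Let L witness C ∈ TOTAL[B′]. Simulating L with a B-recursive approximation of B′ gives a total B-recursive function ℓ such that ℓ(σ,t) converges to L(σ) whenever L(σ) is defined.

On data τ = f_χ[n] with f ∈ C, go through the initial segments f[0], f[1], … determined by τ. For f[m], find the least t ≥ n such that p = ℓ(f[m],t) halts within t steps on all observed arguments. Such a t exists because L(f[m]) is total. Output p if it agrees with τ, and otherwise pass to the next segment. If no segment succeeds, output z(τ). This learner is consistent.

Let m₀ be least such that L(f[m₀]) computes f. For large n, the data determine f[m₀], the approximations for all m ≤ m₀ have settled, and the data contradict the conjectures for m < m₀. From then on the output is L(f[m₀]). □

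The next proposition shows that a smaller budget does not help. The difficulty is that the construction forcing faults cannot consult A, although the class to be learned depends on A. We therefore force faults along a whole tree, of which at least one branch is legitimate.

**Proposition 6.** Suppose neither A nor K′ is recursive in B⊕K. If NUM\*[A] ⊆ NUM°_h[B], then h is B-ample.

*Proof.* Regard A as a binary sequence. Call a mark [α,e] *legal* if φ_e is total or α is not a prefix of A. Call a string, or a state, legal if all its marks are legal. Let U_A consist of

- all σ0^∞ with σ legal, and
- all T(σ,α,e) with σ legal, α a prefix of A, and φ_e total.

Modify L₀ so that it uses a candidate T(σ,α,e) only if α is a prefix of A. The modified learner is A-recursive and identifies U_A. By legality, all its conjectures on U_A are total. So U_A ∈ TOTAL[A] = NUM\*[A].

By the assumption and Lemma 3, some B-recursive L identifies each f ∈ U_A with at most h(r(‖f‖)) faults, for a rescaling r. States and successors now refer to this L.

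*Claim.* Every legal state has a legal α-successor and a legal β-successor for two strings α and β, neither of which is a prefix of the other.

Let E be the set of all α for which the state has an α-successor. This set is r.e. in B⊕K, and by Lemma 4 it contains every prefix of A.

Suppose the members of E that are not prefixes of A were pairwise comparable. If there are none, put α₀ = λ. Otherwise they all extend the shortest one, β, and we let α₀ be the prefix of A of length len(β). In both cases, the members of E extending α₀ are prefixes of A, and they are arbitrarily long. Enumerating them computes A from B⊕K, a contradiction.

So E contains two incomparable strings that are not prefixes of A. The corresponding successors are legal, which proves the claim.

A *k-tree* is a complete binary tree of states of depth k with root (λ,∅). The two children of each inner node must be an α-successor and a β-successor of that node, for incomparable α and β. Legality is not required. The set of k-trees is therefore r.e. in B⊕K, uniformly in k. By the claim, a k-tree exists for every k.

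Using B⊕K, find a k-tree, and let q(k) be the maximum of z(σ) over its leaves (σ,F).

At each inner node, at least one of α and β is not a prefix of A. The corresponding child adds only a legal mark. Following such children leads to a legal leaf (σ,F), and F has k elements. The function f = σ0^∞ belongs to U_A, satisfies ‖f‖ ≤ q(k), and causes at least k faults of L. Hence h(r(q(k))) ≥ k for all k. By (1), h is B-ample. □

It remains to bound what any budget can achieve. The argument follows the pattern of Adleman and Blum (1991).

**Proposition 7.** If NUM\*[A] ⊆ EX[B], then A ≤_T B′ or K′ ≤_T B′.

*Proof.* Let SD = {f ∈ ℝ¹ : φ_{f(0)} = f}. Call a total B-recursive learner M *deceived* if it converges to a wrong program on some function in FS. This means that there are σ, i and x such that M(σ0^u) = i for all u, while φ_i(x) does not return the value of σ0^∞ at x. The property is Σ₂ relative to B. A learner identifying FS is not deceived.

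*Claim.* If M identifies SD and is not deceived, then K′ ≤_T B′.

Given e, use the recursion theorem to build a partial function f_e in stages. The first string σ₀ consists of a program for f_e itself.

At stage n, put y_n = len(σ_n) and wait until φ_e(n) halts. If some uncancelled i ≤ n satisfies Φ_i(y_n) ≤ Φ_e(n), cancel the least such i and choose a bit a ≠ φ_i(y_n). Otherwise put a = 0. Set σ_{n+1} = σ_n a 0^{Φ_e(n)}.

Consider the following condition on e.

> There are i and n₀ such that σ_{n₀} is defined and, for all n ≥ n₀ with σ_n defined and all integers t ≤ Φ_e(n), we have Φ_i(y_n) > t and, for some bit a, M(σ_n a 0^u) = i for all u ≤ t.

This condition is Σ₂ relative to B. We show that it defines TOT.

If φ_e is total, then f_e ∈ SD, and M converges on f_e to a correct program i. This program is never cancelled. At all large stages no smaller program is cancelled either, so Φ_i(y_n) > Φ_e(n). The condition holds with the bits chosen in the construction.

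If φ_e is not total, some stage n lasts forever. Suppose the condition holds. Then n ≥ n₀, and φ_i(y_n) is undefined. One bit a works for infinitely many t, so M converges to i on σ_n a 0^∞. Thus M is deceived, contrary to assumption.

So TOT is Σ₂ relative to B. It is also Π₂, and hence recursive in B′. This proves the claim.

Now let C consist of the functions obtained by prefixing a code ⟨n,a⟩, with a ∈ {0,1}, to a function f such that

- a = A(n) and f ∈ SD, or
- a ≠ A(n) and f ∈ FS.

A learner with oracle A reads the code and then either uses the self-description or uses z. So C ∈ TOTAL[A] = NUM\*[A].

By assumption, a B-recursive learner identifies C. We may take it to be total, by delaying its conjectures. Fixing the first value and shifting the conjectures gives total B-recursive learners M_{n,a}, uniformly in n and a. Each identifies SD if a = A(n) and FS otherwise.

If K′ ≰_T B′, the claim shows that M_{n,a} is deceived exactly if a = A(n). The graph of the characteristic function of A is then r.e. in B′, so A ≤_T B′. □

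The third question can now be answered.

**Theorem 3.** Let A and B be oracles and h a budget. Put Y = B′ if h is B-ample, and Y = B⊕K otherwise. The following are equivalent:

- (a) NUM\*[A] ⊆ NUM\*_h[B];
- (b) NUM\*[A] ⊆ NUM°_h[B];
- (c) A ≤_T Y or K′ ≤_T Y.

*Proof.* Clearly (a) implies (b). Statement (b) implies (c) by Proposition 7 if h is B-ample, and by Proposition 6 otherwise.

Assume (c). Then NUM\*[A] ⊆ TOTAL[Y], since K′ ≤_T Y gives ℝ¹ ∈ TOTAL[Y]. If h is B-ample, Propositions 5 and 1 give

TOTAL[Y] ⊆ CONS^arb[B] ⊆ NUM\*_h[B].

Otherwise Proposition 3 gives

TOTAL[Y] = TOTAL[B] = NUM\*[B] ⊆ NUM\*_h[B].

In both cases (a) holds. □

Taking B = ∅ and h = 0 shows that **NUM\*[A] = TOTAL if and only if A ≤_T K**. The identity of Arnold et al. (2017) therefore survives for generators that consult the halting problem. By Proposition 7, every oracle not recursive in K lets fault-free generators learn a class outside EX.

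## 6. CONCLUSION

The identity NUM\* = TOTAL is the lowest level of a hierarchy whose inclusions are now known exactly. Every limit-recursive gauge provides enough faults for all of EX under the clocked search, and for all of CONS^arb under Gold's plain search. A budget that lies above no such gauge is insufficient for either. Such a budget does not even help to replace the oracle of fault-free generators.

These results concern learning power and the number of distinct non-total programs. They do not bound running times or the length of time for which a fault remains listed.
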